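\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The size of non-negative circulant embeddings for complex-valued stationary Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
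\maketitle

\begin{abstract}
Exact simulation by circulant embedding requires a non-negative circulant matrix containing the covariance matrix. For every positive definite Hermitian Toeplitz matrix, we determine up to an absolute constant the size from which such embeddings exist. The answer is expressed through one generalized eigenvalue $\omega^2$, and no condition is put on the shape of the covariance function. Every size $N\geq\pi\omega$ is feasible, and the constant $\pi$ is optimal. Conversely, a size $N$ is feasible for a proportion at most $N/\omega$ of the modulations of the covariance. For the circularly-symmetric fractional Brownian motion, we find the exact asymptotic threshold at which the usual embedding breaks down, and the optimal order of the embedding size for all admissible parameters. For $n$ observations, this order is $n$ inside the admissible range and $n\log n$ on its boundary.
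\end{abstract}

\section{Introduction}

Complex-valued stationary Gaussian sequences are standard models in signal processing, communications and geophysics, and Monte Carlo studies of these models call for long samples with exactly the prescribed covariance. The usual tool is the circulant embedding method of \citet{dh} and \citet{wc}. The $n\times n$ covariance matrix $\bG$ is placed in the corner of an $N\times N$ circulant matrix $\bC$, and each sample then costs one Fast Fourier Transform (FFT) of length $N$. The method was adapted to multivariate series by \citet{cw} and \citet{hpa}, and to complex ones by \citet{per} and \citet{sp}.

The method is exact only if $\bC$ is non-negative definite. For real covariances, \citet{dn} and \citet{cr} showed that the minimal embedding is non-negative when the covariance is convex and decreasing, or negative at all non-zero lags. The main results of \citet[Propositions~4.1 and~4.2]{cp} are sufficient conditions of these two kinds for complex covariances. They are silent on covariances of any other shape, and they need additional hypotheses (see Remark~\ref{rem:cp}).

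When $N>2n-1$, some entries of $\bC$ are free. For real matrices with condition number $\kappa$, \citet{dms} and \citet{nd} used this freedom to obtain sizes of order $\kappa n^2$ and $\kappa^{1/2}n^{5/4}$ respectively. Such bounds are far from linear for fractional models, where $\kappa$ grows like a power of $n$. \citet{lp} describe the feasible covariances as the dual of a cone of trigonometric polynomials, and \citet{cfpp} give an explicit criterion for real matrices with $n=2$. Sufficient sizes for Mat\'ern fields are studied by \citet{gr}. We know of no earlier result giving the order of the required size for an arbitrary given covariance.

Theorem~\ref{thm:main} provides such a result. It replaces shape conditions by one matrix inequality of order $n$, which is sufficient for every complex covariance. The inequality is also necessary, up to a factor $\pi$ in the size, if all modulations of the covariance are to be embedded. For a single covariance and all sizes beyond a given one, it is necessary up to an absolute constant, once a suitable spectral line at frequency zero has been removed. We deduce that every piecewise doubling spectral density admits embeddings of size $\mathcal O(n\log n)$, and we show that this order is attained by the fractional model of \citet{cp}.

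Section~\ref{sec:back} fixes the notation and recalls two examples. The simulation procedure is described in Section~\ref{sec:sim}. Section~\ref{sec:nn} contains the general results, which are applied to the examples in Section~\ref{sec:app}. All proofs are gathered in the Appendix.

\section{Background and notation}\label{sec:back}

Let $Z$ be a centered stationary complex Gaussian sequence with covariance function $\gamma(j)=\mathrm E\{Z(t+j)Z^*(t)\}$. Throughout, $n\geq2$, $d=n-1$, and the matrix $\bG=\{\gamma(j-k)\}_{j,k=0}^{d}$ is positive definite. This holds whenever $Z$ has a non-zero spectral density.

Let $\T=\mathbb R/2\pi\mathbb Z$ and $\GG_N=\{2\pi k/N:k=0,\dots,N-1\}\subset\T$. A non-negative measure $\nu$ on $\T$ \emph{represents} $\bG$ if
\[
\gamma(j)=\int e^{\ii j\theta}\,\nu(\mathrm d\theta),\qquad |j|\leq d .
\]
Every positive definite Hermitian Toeplitz matrix has such a measure. We write $\mathcal T_d$ for the real trigonometric polynomials of degree at most $d$. For $P\in\mathcal T_d$, the number $L(P)=\int P\,\mathrm d\nu$ is the same for all representing measures, and it is positive if $P\geq0$ and $P\not\equiv0$.

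A non-negative integrable function $f$, not almost everywhere zero, is \emph{doubling} on an arc (or on $\T$) if its integrals over any two adjacent subarcs of equal length have ratio bounded by a constant, called the doubling constant. The letters $c$ and $C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$.

\begin{example}[Modulated processes]\label{ex:mod}
The modulation of $\gamma$ by $\phi\in[0,1)$ is the covariance function $e^{2\ii\pi\phi j}\gamma(j)$, whose matrix is denoted by $\bG_\phi$. Complex AR(1) processes are modulations of real ones. Sums of modulated FARIMA covariances were considered by \citet{per}.
\end{example}

\begin{example}[Circular complex fractional Brownian motion]\label{ex:fbm}
Let $H\in(0,1)\setminus\{1/2\}$. Up to scale, the increments of the circular complex fractional Brownian motion (fBm) of \citet{cp} have covariance
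\begin{equation}\label{eq:fgn}
\gamma(j)=\{1-\ii\eta\sign(j)\}\,g(j),\qquad g(j)=|j-1|^{2H}-2|j|^{2H}+|j+1|^{2H}.
\end{equation}
The admissible range is $|\eta|\leq|\tan\pi H|$. With $\varrho=\eta/\tan\pi H$, the spectral density is \citep[see][]{aclp}
\begin{equation}\label{eq:dens}
f(\theta)=c_H\sin^2(\theta/2)\sum_{l\in\mathbb Z}\frac{1+\varrho\sign(\theta+2\pi l)}{|\theta+2\pi l|^{2H+1}},\qquad c_H>0 .
\end{equation}
\end{example}

\section{Simulation through circulant embedding}\label{sec:sim}

For $N\geq n$, we say that $\bG$ is \emph{$N$-embeddable} if it is the top left corner of a non-negative definite $N\times N$ circulant matrix $\bC$. In terms of the eigenvalues $\lambda_k$ of $\bC$, this means that the system
\begin{equation}\label{eq:lp}
\frac1N\sum_{k=0}^{N-1}\lambda_k e^{2\ii\pi jk/N}=\gamma(j)\quad(j=0,\dots,d),\qquad \lambda_0,\dots,\lambda_{N-1}\geq0,
\end{equation}
has a solution. Equivalently, some measure on $\GG_N$ represents $\bG$. The classical procedure then reads as follows.

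\medskip
\noindent{\sc Algorithm.}

\noindent{\it Step 0.} Choose $N$ as in Theorem~\ref{thm:main}(i), for instance a power of two.

\noindent{\it Step 1.} Find a solution of \eqref{eq:lp}.

\noindent{\it Step 2.} Draw independent standard circular complex normal variables $W_0,\dots,W_{N-1}$.

\noindent{\it Step 3.} Compute by FFT $Z(j)=\sum_k(\lambda_k/N)^{1/2}W_ke^{2\ii\pi jk/N}$, for $j=0,\dots,d$.
\medskip

The output is circularly-symmetric with covariance matrix $\bG$, and each sample costs $\mathcal O(N\log N)$ operations. Step~1 is a linear program, solved once for all samples. We do not claim an $\mathcal O(N\log N)$ bound for that step.

The matrix used by \citet{cp} has size $2m+1$, with $m\geq d$, and is filled with the values $\gamma(j)$, $|j|\leq m$. We call it the \emph{truncated embedding} $\bC_m$. Its eigenvalues are
\begin{equation}\label{eq:trunc}
\lambda_k=\sum_{|j|\leq m}\gamma(j)e^{-\ii j\theta_k},\qquad\theta_k=\frac{2\pi k}{2m+1},\quad|k|\leq m .
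\end{equation}

\section{Existence of a non-negative $\bC$}\label{sec:nn}

Define the Hermitian matrix $\bM$ and the number $\omega(\bG)>0$ by
\begin{equation}\label{eq:omega}
(\bM)_{jk}=\tfrac12(j+k-d)^2\,\gamma(j-k)\quad(j,k=0,\dots,d),\qquad
\omega(\bG)^2=\max_{v\neq0}\frac{v^*\bM v}{v^*\bG v}.
\end{equation}
Thus $\omega(\bG)^2$ is the largest eigenvalue of $\bG^{-1}\bM$. The first coordinate vector gives $\omega(\bG)\geq d/\sqrt2$. A modulation conjugates $\bG$ and $\bM$ by the same diagonal unitary matrix, so $\omega(\bG_\phi)=\omega(\bG)$.

Let $\bJ$ be the $n\times n$ matrix of ones, which corresponds to a spectral line at frequency zero, and put
\[
\omega_0(\bG)=\inf\{\omega(\bG-t\bJ):\ t\geq0,\ \bG-t\bJ\text{ positive definite}\}.
\]
Finally, let $N_0(\bG)\geq n$ be the smallest integer such that $\bG$ is $N$-embeddable for all $N\geq N_0(\bG)$. Our main result is the following.

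\begin{theorem}\label{thm:main}
Let $\bG$ be any positive definite Hermitian Toeplitz matrix of order $n\geq2$.

\noindent(i) If $N\geq\pi\,\omega(\bG)$, then $\bG$ and all its modulations are $N$-embeddable.

\noindent(ii) For every $N\geq n$, the set of $\phi\in[0,1)$ such that $\bG_\phi$ is $N$-embeddable has Lebesgue measure at most $N/\omega(\bG)$.

\noindent(iii) There is an absolute constant $c>0$ such that
\[
c\,\omega_0(\bG)\leq N_0(\bG)\leq\pi\,\omega_0(\bG)+1 .
\]
\end{theorem}

By (i) and (ii), the smallest size which serves for all modulations lies between $\omega(\bG)$ and $\lceil\pi\omega(\bG)\rceil$. The value of $c$ given by our proof of (iii) is too small to be of numerical use.

\begin{remark}
The constant $\pi$ in (i) cannot be lowered. Take $n=2$, $\gamma(0)=1$ and $\gamma(1)=-r$ with $0<r<1$, so that $\omega^2=1/\{2(1-r)\}$. By \eqref{eq:lp}, $\bG$ is $N$-embeddable if and only if $-r$ lies in the convex hull of the $N$th roots of unity. For odd $N$ this reads $r\leq\cos(\pi/N)$, that is, $2\omega\sin\{\pi/(2N)\}\leq1$. It remains to let $r\to1$.
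\end{remark}

\begin{remark}
The form of the converse statements is dictated by spectral lines which fall on the grid. The matrix $\bJ+\varepsilon\mathbf I$ is $N$-embeddable for all $N\geq n$, whereas $\omega(\bJ+\varepsilon\mathbf I)\to\infty$ as $\varepsilon\to0$. This is why $\omega_0$ appears in (iii). Its modulation by $1/3$ is embeddable whenever $3$ divides $N$, so an isolated size may be feasible far below $N_0$.
\end{remark}

\begin{remark}\label{rem:sum}
The hypothesis of (i) says that the matrix with entries
\[
\{2N^2-\pi^2(j+k-d)^2\}\,\gamma(j-k),\qquad j,k=0,\dots,d,
\]
is non-negative definite. It is therefore preserved by sums of covariances and, by Schur's product theorem, by multiplication with any other covariance function.
\end{remark}

The next result bounds $\omega$ from the spectral density. Poles, zeros and jumps are allowed, with different behaviours on the two sides of a singularity.

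\begin{proposition}\label{prop:doub}
Suppose that $\T$ is divided into finitely many arcs, on each of which the spectral density $f$ is doubling.

\noindent(i) For all $n\geq2$, $\omega(\bG)\leq Cn\log n$.

\noindent(ii) If in addition $\varepsilon w\leq f\leq w$, where $0<\varepsilon\leq1$ and $w$ is doubling on $\T$, then $\omega(\bG)\leq Cn\log(e/\varepsilon)$.

\noindent The constant $C$ depends only on the arcs, the doubling constants, and a bound on the ratios of the masses that $f$ gives to the arcs.
\end{proposition}

For a band-limited flat spectrum with a noise floor $\varepsilon$, the size is thus $\mathcal O\{n\log(e/\varepsilon)\}$, although $\kappa$ is of order $1/\varepsilon$ for large $n$. If $f$ is doubling on all of $\T$, the size is $\mathcal O(n)$. In the language of positive quadrature, this last case can also be derived from the Marcinkiewicz--Zygmund inequalities of \citet{mt} by known methods; see \citet{mnw} and \citet{dw}.

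\section{Applications}\label{sec:app}

\subsection{Modulated processes}

The spectral densities of stationary ARMA and FARIMA processes, of fractional Gaussian noise and of their modulations are comparable to finite products $\prod_l|e^{\ii\theta}-e^{\ii u_l}|^{\alpha_l}$, with distinct $u_l$ and $\alpha_l>-1$. Such products, and their finite sums, are doubling on $\T$. Each of these models, and in particular each model named in Example~\ref{ex:mod}, is therefore $N$-embeddable for all $n$ and all $N\geq Cn$, whatever the signs and oscillations of its covariance function.

\subsection{Circular complex fBm}

We first determine how far the truncated embedding can go. Put
\[
\zeta_k=1+(2H-1)\int_0^1t^{2H-2}(e^{\ii\pi kt}-1)\,\mathrm dt,\qquad
\eta_*(H)=\inf_{k\geq1}\frac{\re\zeta_k}{|\im\zeta_k|}.
\]

\begin{proposition}\label{prop:trunc}
For the covariance \eqref{eq:fgn}, we have $0<\eta_*(H)<|\tan\pi H|$. If $|\eta|<\eta_*(H)$, then $\bC_m$ is positive definite for all large $m$. If $|\eta|>\eta_*(H)$, then $\bC_m$ has a negative eigenvalue for all large $m$.
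\end{proposition}

For example, the term $k=1$ gives $\eta_*(0.8)<0.52$, while $|\tan0.8\pi|>0.72$. For every $H$, part of the admissible range is out of reach of $\bC_m$ for long samples, and increasing $m$ does not help.

\begin{remark}\label{rem:cp}
For $H\leq1/4$ and $\eta_*(H)<|\eta|\leq\tan\pi H$, the covariance \eqref{eq:fgn} meets the hypotheses of Proposition~4.1(ii) in the April 2016 version of \citet{cp}. Proposition~\ref{prop:trunc} shows that the conclusion fails. Likewise, the values $\gamma(0)=2$, $\gamma(1)=1-3\ii/4$, $\gamma(2)=0$ give a positive definite $\bG$ and meet the hypotheses of their Proposition~4.2(i) with $m=2$. Yet $\bC_2$ has the eigenvalue $2+2\cos(4\pi/5)-\frac32\sin(4\pi/5)<0$. Neither statement is used here.
\end{remark}

General embeddings cover the whole admissible range, at a size whose order can be found exactly.

\begin{proposition}\label{prop:fbm}
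For the covariance \eqref{eq:fgn}, put $\varepsilon=1-|\eta/\tan\pi H|\in[0,1]$ and
\[
\ell=1+\log\min(n,1/\varepsilon),
\]
with $1/0=\infty$. There are constants $c,C>0$, depending only on $H$, such that $\bG$ is $N$-embeddable for every $N\geq Cn\ell$ and for no $N<cn\ell$.
\end{proposition}

The optimal size is thus of order $n$ for each fixed $|\eta|<|\tan\pi H|$, and of order $n\log n$ for $|\eta|=|\tan\pi H|$.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

Let $\mathcal V$ be the space of functions $Q(\theta)=\sum_{k=0}^dv_ke^{-\ii(k-d/2)\theta}$. It is closed under differentiation and complex conjugation. Expanding the products gives, for any representing measure $\nu$,
\begin{equation}\label{eq:forms}
v^*\bG v=\int|Q|^2\,\mathrm d\nu,\qquad v^*\bM v=\int\{|Q'|^2-\re(Q''\overline Q)\}\,\mathrm d\nu .
\end{equation}
Both forms are sums of the same forms evaluated at $\re Q$ and $\im Q$. Hence
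\begin{equation}\label{eq:lag}
\omega(\bG)^2=\max\{L(Q'^2-QQ'')/L(Q^2):\ Q\in\mathcal V\text{ real-valued},\ Q\not\equiv0\}.
\end{equation}
The first lemma rests on the classical expansion of Laguerre's expression $Q'^2-QQ''$ over the zeros of $Q$. Let $\mathcal D=\{1-\re(ae^{\ii\theta}):|a|\leq1\}$ be the set of non-negative elements of $\mathcal T_1$ with mean one.

\begin{lemma}\label{lem:ext}
For all $p_1,\dots,p_d\in\mathcal D$,
\begin{equation}\label{eq:ext}
\sum_{j=1}^dL\Big(\prod_{l\neq j}p_l\Big)\leq2\,\omega(\bG)^2\,L\Big(\prod_{l=1}^dp_l\Big).
\end{equation}
There are $c_1,\dots,c_d\in\T$ such that equality holds for $p_j=1-\cos(\theta-c_j)$.
\end{lemma}

\begin{proof}
Let $m_1$ be the left-hand side and $m_0=L(\prod_lp_l)>0$. Let $\rho$ be the maximum of $m_1/m_0$ over the compact family $p_j=1-\cos(\theta-c_j)$. The convex hull of the functions $1-\cos(\theta-c)$ is $\mathcal D$, and $\rho m_0-m_1$ is affine in each $p_j$. Therefore $m_1\leq\rho m_0$ on $\mathcal D^d$, and it remains to show that $\rho=2\omega^2$.

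A non-zero $Q\in\mathcal V$ is a homogeneous polynomial of degree $d$ in $(e^{\ii\theta/2},e^{-\ii\theta/2})$. Up to a positive factor, it is thus a product $\prod_jq_j$, where $q_j=\alpha_je^{\ii\theta/2}+\beta_je^{-\ii\theta/2}$ and $|\alpha_j|^2+|\beta_j|^2=1$. We have $p_j=|q_j|^2\in\mathcal D$ and $q_j'^2-q_jq_j''=\alpha_j\beta_j$. For real-valued $Q$, differentiating $Q'/Q=\sum_jq_j'/q_j$ gives
\[
Q'^2-QQ''=\sum_j\alpha_j\beta_j\prod_{l\neq j}q_l^2\leq\frac12\sum_j\prod_{l\neq j}p_l .
\]
By \eqref{eq:lag}, $\omega^2\leq\rho/2$. For $q_j=\sqrt2\sin\{(\theta-c_j)/2\}$ we have $\alpha_j\beta_j=1/2$ and $q_j^2=1-\cos(\theta-c_j)$, so the last display is an equality. Hence $\omega^2\geq\rho/2$.
\end{proof}

For the extremal points $c_j$ of Lemma~\ref{lem:ext} and for $y>0$, define
\[
P_y(\theta)=\prod_{j=1}^d\{\cosh y-\cos(\theta-c_j)\},\qquad
b_y(\theta)=1+\sum_{j=1}^d\frac{\sinh y}{\cosh y-\cos(\theta-c_j)} .
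\]
Both $P_y$ and $P_yb_y=P_y+\partial_yP_y$ belong to $\mathcal T_d$.

\begin{lemma}\label{lem:test}
If $L(P_yb_y)\leq L(P_y)/y$ for some $y>0$, then $\omega(\bG)\leq1/y$.
\end{lemma}

\begin{proof}
Put $s=\cosh y-1\geq y^2/2$. Then $L(P_y)=\sum_{k=0}^dm_ks^k$, where all $m_k\geq0$ and $m_1=2\omega^2m_0$. Since $\partial_ys/s=\coth(y/2)\geq2/y$,
\[
L(P_yb_y)\geq\partial_yL(P_y)\geq\frac2y\sum_kk\,m_ks^k .
\]
The hypothesis gives $\sum_k(2k-1)m_ks^k\leq0$. Hence $m_1s\leq m_0$, and $\omega^2\leq1/(2s)\leq1/y^2$.
\end{proof}

We also need an analogue of the Fej\'er kernel adapted to $P_y$. It comes from the classical Takenaka--Malmquist system of rational functions.

\begin{lemma}\label{lem:ker}
For each $y>0$ there is a continuous function $K\geq0$ on $\T^2$ such that:

\noindent(a) $P_y(\cdot)K(\cdot,u)\in\mathcal T_d$ for every $u$;

\noindent(b) $K(u,u)=b_y(u)^2$ and $(2\pi)^{-1}\int_\T K(\theta,u)\,\mathrm du=b_y(\theta)$;

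\noindent(c) $K(\theta,u)\leq1/\sin^2\{(\theta-u)/2\}$, and $K(\theta,u)\leq e\,b_y(\theta)^2$ if $|\theta-u|\leq y$.
\end{lemma}

\begin{proof}
Let $a_0=0$ and $a_j=e^{-y+\ii c_j}$ for $j\geq1$. For $j=0,\dots,d$, put
\[
B_j(z)=\frac{z-a_j}{1-\overline{a_j}z},\qquad
\varphi_j(z)=\frac{(1-|a_j|^2)^{1/2}}{1-\overline{a_j}z}\prod_{l<j}B_l(z).
\]
The $\varphi_j$ are orthonormal for normalized Lebesgue measure on the unit circle, and $\sum_j|\varphi_j(e^{\ii\theta})|^2=b_y(\theta)$. Thus (b) holds for
\[
K(\theta,u)=\Big|\sum_{j=0}^d\varphi_j(e^{\ii\theta})\overline{\varphi_j(e^{\ii u})}\Big|^2 .
\]
With $E(z)=\prod_{j=1}^d(1-\overline{a_j}z)$, each $E\varphi_j$ is a polynomial of degree at most $d$, and $P_y$ is a constant multiple of $|E(e^{\ii\theta})|^2$. This gives (a).

With $B=\prod_{j=0}^dB_j$, the sum $\sum_j\varphi_j(z)\overline{\varphi_j(w)}$ telescopes to $\{1-B(z)\overline{B(w)}\}/(1-z\overline w)$. Since $|B|=1$ on the circle, the first bound in (c) follows. For the second, $K(\theta,u)\leq b_y(\theta)b_y(u)$ by the Cauchy--Schwarz inequality. Moreover $|\sin x|/(\cosh y-\cos x)\leq1/\sinh y$ for all $x$, so $|b_y'|\leq b_y/y$. Hence $b_y(u)\leq e\,b_y(\theta)$ when $|\theta-u|\leq y$.
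\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) As $\omega$ is invariant under modulation, it suffices to treat $\bG$. Note that $N\geq\pi d/\sqrt2>2d$. By Farkas' lemma, \eqref{eq:lp} is solvable if and only if $L(P)\geq0$ for every $P\in\mathcal T_d$ which is non-negative on $\GG_N$; this is the duality used by \citet{lp}. By adding a small constant, we may assume that $P>0$ on $\GG_N$.

Between two consecutive points of $\GG_N$, $P$ has an even number of zeros, counted with multiplicity. Group them in pairs $u\leq u'$, and for each pair divide $P$ by
\[
\cos\frac{u'-u}2-\cos\Big(\theta-\frac{u+u'}2\Big).
\]
This factor is positive on $\GG_N$. It has the form $p-s$, with $p\in\mathcal D$ and $0\leq s\leq1-\cos(\pi/N)$. The final quotient has no real zero and is positive. By the Fej\'er--Riesz theorem, it is a positive multiple of a product of elements of $\mathcal D$. Inserting factors equal to $1$ if needed, we obtain, up to a positive constant,
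\[
P=\prod_{j=1}^d(p_j-s_j),\qquad p_j\in\mathcal D,\quad0\leq s_j\leq\frac{\pi^2}{2N^2}\leq\frac1{2\omega^2}.
\]
For $I\subset\{1,\dots,d\}$, write $s_I=\prod_{j\in I}s_j$ and $L_I=L(\prod_{j\notin I}p_j)\geq0$. Then $L(P)=\sum_k(-1)^kA_k$, where $A_k=\sum_{|I|=k}s_IL_I$. Apply \eqref{eq:ext} with $p_j$ replaced by $1\in\mathcal D$ for $j\in I$. Dropping non-negative terms, we get $\sum_{j\notin I}L_{I\cup\{j\}}\leq2\omega^2L_I$. Consequently
\[
(k+1)A_{k+1}=\sum_{|I|=k}s_I\sum_{j\notin I}s_jL_{I\cup\{j\}}\leq A_k .
\]
The $A_k$ are non-negative and non-increasing, so their alternating sum $L(P)$ is non-negative.

\medskip
(ii) The set $\Phi$ in question is closed in $[0,1)$, because the $N$-embeddable matrices form a finitely generated cone. Suppose that its measure $|\Phi|$ is positive. Take $y=|\Phi|/N$, write $P=P_y$ and $b=b_y$, and put $\Psi(u)=L\{PK(\cdot,u)\}\geq0$.

If $\phi\in\Phi$, some measure $\nu$ on $\GG_N-2\pi\phi$ represents $\bG$. By Lemma~\ref{lem:ker}, each of its atoms satisfies
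\[
\nu(\{u\})P(u)b(u)^2\leq\int P(\theta)K(\theta,u)\,\nu(\mathrm d\theta)=\Psi(u).
\]
The Cauchy--Schwarz inequality then gives
\[
L(Pb)^2\leq L(P)\int Pb^2\,\mathrm d\nu\leq L(P)\sum_{u\in\GG_N}\Psi(u-2\pi\phi).
\]
Integrate the two outer terms over $\Phi$, and enlarge the domain to $[0,1)$ on the right. By Lemma~\ref{lem:ker}(b), the mean of $\Psi$ on $\T$ is $L(Pb)$. We obtain $|\Phi|\,L(Pb)^2\leq NL(P)L(Pb)$, that is, $L(Pb)\leq L(P)/y$. Lemma~\ref{lem:test} yields $\omega\leq N/|\Phi|$.

\medskip
(iii) If $N>\pi\omega_0$, then by (i) some $\bG-t\bJ$ with $t\geq0$ is represented on $\GG_N$. Adding the mass $t$ at zero proves the upper bound. For the lower bound, we replace the average over modulations by an average over sizes.

\smallskip
\noindent{\it Step 1: a family of grids.} Write $N_0=N_0(\bG)$, and put
\[
R=300,\quad\mathcal N=\{1+jR!:\ RN_0\leq j<2RN_0\},\quad Y=2R\,R!\,N_0,\quad y=\frac1{R\,R!\,Y}.
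\]
All elements of $\mathcal N$ lie in $[N_0,Y]$. Let $\chi$ be the average over $N\in\mathcal N$ of the counting measures of $\GG_N\setminus\{0\}$. We claim that every arc of length $y$ has $\chi$-measure at most $1/100$.

Consider an atom $2\pi a/q$ of $\chi$, with $a/q$ in lowest terms. Then $q\geq2$ divides an element of $\mathcal N$, so $q$ is coprime to $R!$ and $R<q\leq Y$. The relation $q\mid1+jR!$ fixes $j$ modulo $q$. The mass of the atom is therefore at most
\[
\frac1q+\frac1{RN_0}\leq\min\Big(\frac2R,\frac{3R!}q\Big).
\]
The distance to the next atom is at least $2\pi/(qY)$, so the mass is at most $R!\,Y$ times that distance. In an arc of length $y$, all atoms but the last thus have total mass at most $R!\,Yy=1/R$. The last has mass at most $2/R$, and the claim follows.

\smallskip
\noindent{\it Step 2: removal of the line at zero.} For $N\in\mathcal N$, let $\nu_N$ be a measure on $\GG_N$ representing $\bG$. Let $t_N=\nu_N(\{0\})$, and let $\nu_N^\circ$ be the restriction of $\nu_N$ to $\T\setminus\{0\}$. Denote by $t$ and $\bar\nu$ the averages of the $t_N$ and of the $\nu_N^\circ$. Then $\bar\nu$ represents $\bG-t\bJ$.

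This matrix is positive definite. Otherwise, a non-zero element of $\mathcal V$ would vanish on the support of $\bar\nu$, and all the $\nu_N$ would be carried by one set of at most $n$ points. By Vandermonde's determinant they would coincide. Consecutive elements of $\mathcal N$ are coprime, so this common measure would be carried by $\{0\}$, and $\bG$ would be singular.

Write $\bar L$ for integration against $\bar\nu$, and $t^+=\max_Nt_N$. For $S\in\mathcal T_d$, we have $\int S\,\mathrm d\nu_N^\circ=\bar L(S)+(t-t_N)S(0)$. If $S\geq0$, it follows that
\begin{equation}\label{eq:zero}
\int S\,\mathrm d\nu_N^\circ\leq\bar L(S)+(t^+-t_N)S(0),\qquad(t^+-t)S(0)\leq\bar L(S),
\end{equation}
where the second inequality comes from an $N$ with $t_N=t^+$.

\smallskip
\noindent{\it Step 3: conclusion.} Let $P=P_y$, $b=b_y$ and $K$ be associated with $\bG-t\bJ$. By \eqref{eq:zero} with $S=PK(\cdot,u)$, each $u\in\GG_N\setminus\{0\}$ satisfies
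\[
\nu_N(\{u\})P(u)b(u)^2\leq\bar L\{PK(\cdot,u)\}+(t^+-t_N)P(0)K(0,u).
\]
By Lemma~\ref{lem:ker}(c), the sum of $K(0,u)$ over these $u$ is at most $\sum_{k=1}^{N-1}\sin^{-2}(\pi k/N)\leq Y^2$. Sum over $u$, average over $N$, and use the second part of \eqref{eq:zero}. This gives
\[
\int Pb^2\,\mathrm d\bar\nu\leq\int P(\theta)\int K(\theta,u)\,\chi(\mathrm du)\,\bar\nu(\mathrm d\theta)+Y^2\bar L(P).
\]
Cut the circle into arcs of length at most $y$ on both sides of $\theta$. Step~1 and Lemma~\ref{lem:ker}(c) yield
\[
\int K(\theta,u)\,\chi(\mathrm du)\leq\frac2{100}\Big\{e\,b(\theta)^2+\sum_{l\geq1}\frac{\pi^2}{l^2y^2}\Big\}\leq0.06\,b(\theta)^2+\frac{0.33}{y^2}.
\]
As $Y^2\leq0.5/y^2$, we get $0.94\int Pb^2\,\mathrm d\bar\nu\leq0.83\,\bar L(P)/y^2$. The Cauchy--Schwarz inequality gives $\bar L(Pb)\leq\bar L(P)/y$. By Lemma~\ref{lem:test},
\[
\omega_0(\bG)\leq\omega(\bG-t\bJ)\leq1/y=2(R\,R!)^2N_0.\qedhere
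\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:doub}}

We use two inequalities of \citet[Sections~4 and~7]{mt}, whose constants depend only on the doubling constant. If $w$ is doubling on $\T$, then $\|T'\|_{L^2(w)}\leq Cn\|T\|_{L^2(w)}$ for trigonometric polynomials $T$ of degree at most $n$ (Bernstein inequality). If $w$ is doubling on an interval $I$, then $\|T'\|_{L^2(I,w)}\leq Cq^2|I|^{-1}\|T\|_{L^2(I,w)}$ for algebraic polynomials $T$ of degree at most $q$ (Markov inequality).

\begin{proof}
Write $\|\cdot\|$ for the norm of $L^2(f)$ over one period, and $\|\cdot\|_I$ for its restriction to $I$. If $\|Q'\|\leq\beta\|Q\|$ on $\mathcal V$, then $\omega^2\leq2\beta^2$ by \eqref{eq:forms}. It therefore suffices to bound $\beta$. We start from a rough estimate of the form
\begin{equation}\label{eq:rough}
\|Q^{(j)}\|\leq A(Bn)^j\|Q\|,\qquad Q\in\mathcal V,\quad j\geq1 .
\end{equation}
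In case (i), the classical Bernstein inequality gives $\|Q^{(j)}\|_\infty\leq(n/2)^j\|Q\|_\infty$. In particular, $|Q|\geq\|Q\|_\infty/2$ on an arc of length $2/n$. This arc contains a subarc of length $c/n$ of one of the given arcs. By iterating the doubling property, its $f$-mass is at least $\gamma(0)n^{-C}$. Hence \eqref{eq:rough} holds with $A=n^C$ and $B=1/2$.

In case (ii), we may assume that $\varepsilon\geq1/n$, since otherwise (i) gives the result. The weighted Bernstein inequality, applied to $e^{-\ii d\theta/2}Q$, gives $\|Q'\|_{L^2(w)}\leq Cn\|Q\|_{L^2(w)}$. We iterate it and compare $w$ with $f$, which yields \eqref{eq:rough} with $A=\varepsilon^{-1/2}$ and $B=C$.

In both cases, let $q=\lceil\log(eA)\rceil\leq C\log n$, and let $a$ be the smaller of $q/(8Bn)$ and the length of the shortest arc. Put
\[
F(x)=\sum_{j>q}\frac{a^j|Q^{(j)}(x)|}{(j-1)!}.
\]
By \eqref{eq:rough} and $j!\geq(j/e)^j$, we have $\|F\|\leq Aq\sum_{j\geq q}(e/8)^j\|Q\|\leq C\|Q\|$, because $A\leq e^q$ and $e^2<8$.

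Divide each arc into intervals $I$ with lengths in $[a/2,a]$. On $I$, let $T$ be the Taylor polynomial of degree $q$ of $Q$ at a point of the closure of $I$ where $F$ is smallest. Then $|Q-T|\leq F$ and $a|Q'-T'|\leq F$ on $I$. The Markov inequality gives
\[
\|Q'\|_I\leq Cq^2a^{-1}(\|Q\|_I+\|F\|_I).
\]
Squaring and summing over $I$, we obtain $\|Q'\|\leq Cq^2a^{-1}\|Q\|\leq Cnq\|Q\|$. This proves both assertions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trunc}}

\begin{proof}
Put $a=2H-1$ and $x=\pi k$, with $k\geq1$. If $a<0$, then $\re\zeta_k\geq1$. If $a>0$, an integration by parts gives $\re\zeta_k=a(1-a)x^{-1}\int_0^1t^{a-2}\sin(xt)\,\mathrm dt>0$. In both cases,
\[
x^a\zeta_k=\Gamma(1+a)e^{\ii\pi a/2}-a\int_x^\infty t^{a-1}e^{\ii t}\,\mathrm dt
=\Gamma(1+a)e^{\ii\pi a/2}-\ii a(-1)^kx^{a-1}+\mathcal O(x^{a-2}).
\]
Hence $\re\zeta_k/|\im\zeta_k|$ tends to $|\cot(\pi a/2)|=|\tan\pi H|$, and is strictly below this limit for large odd $k$. This proves that $0<\eta_*<|\tan\pi H|$.

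In \eqref{eq:trunc}, we have $\lambda_0=2\{(m+1)^{2H}-m^{2H}\}>0$ and
\[
\lambda_k=\lambda_0+2\sum_{j=1}^mg(j)\{\cos(j\theta_k)-1-\eta\sin(j\theta_k)\}.
\]
Now $g(j)\sim2Ha\,j^{a-1}$, and for fixed $k$ the term in braces is $\mathcal O(j/m)$. Dominated convergence of the Riemann sums gives
\[
\lambda_{\pm k}/(4Hm^a)\longrightarrow\re\zeta_k\mp\eta\im\zeta_k\qquad(m\to\infty).
\]
If $|\eta|>\eta_*$, one of these limits is negative. If $|\eta|<\eta_*$, all are positive, and it remains to treat large $|k|$ uniformly in $m$. The Fourier series of $f$ converges to $f$ away from zero, and $g(j)$ is monotone for $j\geq2$. Summation by parts therefore gives $|\lambda_k-2\pi f(\theta_k)|\leq Cm^{a-1}/|\theta_k|$. By \eqref{eq:dens}, $f(\theta_k)\geq c|\theta_k|^{-a}$, since $|\varrho|<1$. The relative error is at most $C|k|^{a-1}$. So $\lambda_k>0$ for $k_0\leq|k|\leq m$, with $k_0$ independent of $m$.
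\end{proof}

\subsection{Proof of Proposition~\ref{prop:fbm}}

\begin{proof}
All constants depend only on $H$. By complex conjugation, we may assume that $\varrho\geq0$. With $\alpha=1-2H\in(-1,1)$, formula \eqref{eq:dens} gives
\begin{equation}\label{eq:two}
f(\theta)\asymp\theta^\alpha\ \text{ on }(0,\pi),\qquad f(\theta)\asymp\varepsilon|\theta|^\alpha+\theta^2\ \text{ on }(-\pi,0).
\end{equation}
Thus $f$ is doubling on both arcs, uniformly in $\varepsilon$, and gives them comparable masses. Also $c\varepsilon w\leq f\leq w$ for the doubling weight $w=C|\theta|^\alpha$. Proposition~\ref{prop:doub} gives $\omega(\bG)\leq Cn\ell$, and Theorem~\ref{thm:main}(i) proves the first assertion.

For the second, we concentrate a test polynomial just to the right of zero. This is the endpoint effect known for equispaced quadrature on an interval \citep{wil}. Since $N\geq n$ always, we may assume that $\ell$ exceeds a large constant. Put
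\[
q=\lfloor\ell/8\rfloor\geq1,\qquad r=\lfloor n/(4q)\rfloor\geq8,\qquad\tau=1/(rq^2).
\]
Let $U$ be the algebraic polynomial of degree $q-1$ such that $U(\sin^2\psi)=\{\sin(q\psi)/(q\sin\psi)\}^2$. Then $0\leq U(x)\leq\min\{1,1/(q^2x)\}$ on $[0,1]$, and $U\geq4/\pi^2$ on $[0,q^{-2}]$. Writing $\sin(q\psi)/\sin\psi$ as a sum of $q$ exponentials, with $\psi$ complex, also gives $|U(x)|\leq\{6\max(1,|x|)\}^{q-1}$ on $\mathbb R$. Define
\[
V(\theta)=U\Big(\frac{r\sin\theta}{12}\Big)\Big\{\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big\}^{2q},
\]
a real trigonometric polynomial of degree at most $qr-1$. On $[-\pi,\pi]$, the ratio in braces has modulus at most $\min(1,\pi/|r\theta|)$, and it is at least $1-(r\theta)^2/24$ when $|r\theta|\leq1$. For $|r\theta|\geq12$, these bounds give $|V|\leq2^{1-q}\pi^2/(r\theta)^2$. Together with the bounds on $U$ for $|r\theta|\leq12$, we obtain
\begin{gather*}
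V\geq c\ \text{ on }(0,\tau),\qquad|V|\leq C\min(1,\tau/\theta)\ \text{ on }(0,\pi),\\
|V|\leq C\,6^q\min\{1,(r\theta)^{-2}\}\ \text{ on }(-\pi,0).
\end{gather*}
By \eqref{eq:two}, it follows that
\[
\int_0^\pi\sin\theta\;V^4f\geq c\,\tau^{2+\alpha},\qquad\int_0^\pi\theta^2V^4f\leq C\tau^{3+\alpha},
\]
and, for $j=1,2$,
\[
\int_{-\pi}^0|\theta|^jV^4f\leq C\,6^{4q}(\varepsilon+1/r)\,r^{-1-j-\alpha}\leq C\,6^{4q}q^9e^{-\ell}\,\tau^{1+j+\alpha}.
\]
Here we used $\varepsilon+1/r\leq Cqe^{-\ell}$ and $1/r=q^2\tau$. As $6^{4q}\leq e^{0.9\ell}$, the negative half circle is negligible for large $\ell$. The two estimates over $(0,\pi)$ therefore hold over $(-\pi,\pi)$ as well.

Suppose that $\bG$ is $N$-embeddable. The polynomial
\[
V^4\sin\frac\theta2\,\sin\Big(\frac\theta2-\frac\pi N\Big)
=V^4\Big(\cos\frac\pi N\,\sin^2\frac\theta2-\frac12\sin\frac\pi N\,\sin\theta\Big)
\]
has degree at most $4qr-3\leq d$ and is non-negative on $\GG_N$. Its integral against $f$ is thus non-negative, which forces $\sin(\pi/N)\leq C\tau$. Hence $N\geq c\,rq^2\geq c\,n\ell$.
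\end{proof}

\end{document}
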